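\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{Le}{Lemma}
\newcommand{\df}{\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The capacity of shot-noise-limited direct detection of band-limited fields at high photon number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a strictly band-limited coherent field, subject to an average power constraint and received by one ideal time-resolving photodiode with a fixed dark count rate. We prove that, as the mean photon number per mode $\rho$ tends to infinity, the information capacity is $\log_2\rho-\kappa+o(1)$ bit/s/Hz. The constant $\kappa$ is the loss with respect to heterodyne detection. We express it as the exponential rate of an explicit weighted volume of minimum phase polynomials, and prove that $3/2\le\kappa\le(5/3)\log_2(5/2)<2.21$ bits.
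\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hot} noise sets the ultimate limit to the information that a photodiode can extract from a laser beam. With $\rho$ photons per second and per hertz, heterodyne detection achieves $\log(1+\rho)$ per mode. The figure usually quoted for photon counting is only $\frac12\log\rho+o(1)$ \cite{Gordon,LM}, but it refers to a receiver that records one count per mode. The intensity of a band-limited field has twice as many degrees of freedom, and a fast photodiode resolves them all. The capacity of this continuous-time Poisson channel is known under peak and average constraints when the bandwidth is unlimited \cite{Wyner}. With a spectral constraint only bounds are available \cite{SL}, and to our knowledge the high-power offset has not been characterized.

Mecozzi \cite{Mecozzi} asked for the most efficient way of transmitting a band-limited field to a square-law receiver. He observed that every admissible intensity has one minimum phase representative, which is the field recovered by the Kramers--Kronig receiver \cite{KK}. For small additive noise he conjectured a loss of about two bits with respect to coherent detection. It was later shown that the loss is at most one bit if the noise is added to the field within the signal space and the detection is noiseless \cite{MS,TK}. The proof counts the fields compatible with an exactly known intensity, and so it does not apply to shot noise. For a band-limited intensity in white Gaussian noise, the bounds of \cite{ZZ} are 4.34 dB apart.

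In this paper we answer the question of \cite{Mecozzi} for shot noise, at high photon number and under an average power constraint. Here the output depends on the transmitted intensity alone, so the restriction to minimum phase signals is exactly lossless. We show that the gap to heterodyne detection tends to a constant, give a limit formula for it, and place it between $1.5$ and $2.21$ bits.

The formula has the form familiar from Bayesian asymptotics, where capacity is governed by the volume of the parameter set in the Fisher metric \cite{CB}. That theory fixes the dimension and keeps the parameter away from the boundary. In our problem the dimension tends to infinity first, and the transmitter may use intensities that vanish, at which the Fisher information diverges. Minimum phase coordinates make the Fisher determinant explicit, and allow us to prove that such dark signals bring no gain.

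The paper is organized as follows. Section \ref{sec:main} states the result, and Section \ref{sec:vol} studies the Fisher volume. Section \ref{sec:block} relates this volume to the capacity of a periodic channel, and Section \ref{sec:glue} removes the periodicity.

\section{The capacity of a band-limited photon counting channel}\label{sec:main}

We choose the unit of time so that the optical bandwidth is one hertz. Logarithms are natural. The input is a random field $E\in L^2(\mathbb R)$ with spectrum in $[0,1]$. Given $E$, the output $N$ is a Poisson process on $[0,T]$ with rate $|E(t)|^2+\nu$, where $\nu\ge0$ is the dark count rate. Let
\begin{equation}
C_T(\rho)=\frac1T\sup\Big\{I(E;N):\ \Ex\int_{\mathbb R}|E(t)|^2\df t\le\rho T\Big\}.
\end{equation}
We denote by $C^+(\rho)$ and $C^-(\rho)$ the upper and lower limits of $C_T(\rho)$ as $T\to\infty$.

For an integer $m$ we always write $n=m-1$ and $d=2m-1$. The mean over the unit circle is $\av{\cdot}$, and $\|X\|^2=\av{|X|^2}$. Let $\cS$ be the set of minimum phase polynomials
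\begin{equation}
\Phi(z)=1+\sum_{k=1}^n\phi_kz^k=\prod_{j=1}^n(1-w_jz),\qquad|w_j|<1,
\end{equation}
with the measure $\df\Phi=\prod_k\df^2\phi_k$. Let $\cS(\eta)$ be the subset on which $|\Phi(z)|^2\ge\eta\|\Phi\|^2$ for all $|z|=1$. Define
\begin{align}
e^{-S(\Phi)}&=\prod_{i,j=1}^n(1-w_i\bar w_j),\\
A(\Phi)&=\frac{n!}{\pi^n}\|\Phi\|^{-d}e^{-S(\Phi)/2},\\
r_m(\eta)&=\int_{\cS(\eta)}A(\Phi)\,\df\Phi .
\end{align}

\begin{Th}\label{main}
With $\eta_m=\exp(-m^{1/8})$, the limit
\begin{equation}\label{kappa}
\kappa=-\lim_{m\to\infty}\frac1m\log r_m(\eta_m)
\end{equation}
exists. For every fixed $\nu\ge0$,
\begin{equation}\label{cap}
C^\pm(\rho)=\log\rho-\kappa+o(1)\qquad(\rho\to\infty).
\end{equation}
Moreover,
\begin{equation}\label{window}
\tfrac32\log2\le\kappa\le\tfrac53\log\tfrac52 .
\end{equation}
\end{Th}

Up to a factor $e^{o(m)}$, the number $r_m(\eta_m)$ is the fraction of the $m$-mode fields of given energy that are of minimum phase and obey the cutoff, each counted with weight $e^{-S/2}$. The fraction accounts for the ambiguity of phase retrieval. The weight accounts for the resolution of photon counting relative to heterodyne detection, as the next section shows.

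\section{The Fisher volume of minimum phase signals}\label{sec:vol}

We use some classical facts on reflection coefficients and Bernstein--Szeg\H{o} weights \cite{Simon}. The recursion
\begin{equation}\label{rec}
\Phi_0=1,\qquad\Phi_{k+1}=\Phi_k-\alpha_kz^{k+1}\overline{\Phi_k}\quad(|z|=1)
\end{equation}
gives a bijection between the vectors $(\alpha_0,\dots,\alpha_{n-1})$ with $|\alpha_k|<1$ and the polynomials $\Phi=\Phi_n\in\cS$. One has
\begin{align}
e^{-S}&=\prod_k(1-|\alpha_k|^2)^{k+1},\label{szego}\\
\av{|\Phi|^{-2}}&=\prod_k(1-|\alpha_k|^2)^{-1}.\label{harm}
\end{align}
Every Toeplitz determinant with symbol $|\Phi|^{-2}$ and size at least $n$ equals $e^S$. Step $k$ of (\ref{rec}) acts on the old coefficients by $\phi_j\mapsto\phi_j-\alpha_k\bar\phi_{k+1-j}$, which gives the known Jacobian (compare \cite{Fam})
\begin{equation}\label{jac}
\df\Phi=\prod_k(1-|\alpha_k|^2)^k\,\df^2\alpha_k,\qquad\int_\cS\df\Phi=\frac{\pi^n}{n!}.
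\end{equation}

The real trigonometric polynomials $u=\sum_{|k|\le n}c_kz^k$ form a space of dimension $d$. Its coordinates are $c_0$ and the real and imaginary parts of $c_1,\dots,c_n$. By the Fej\'er--Riesz theorem, each strictly positive element $\lambda$ equals $|X|^2$ for exactly one $X=\sum_{k=0}^nx_kz^k=x_0\Phi$ with $x_0>0$ and $\Phi\in\cS$. We write $\df X=\df x_0\prod_{k\ge1}\df^2x_k=x_0^{2n}\df x_0\df\Phi$. Consider the quadratic forms
\begin{equation}
F_\lambda(u)=\av{u^2/\lambda},\qquad U_\lambda(u)=\av{u^2/\lambda^2}.
\end{equation}
The first is the Fisher information of a Poisson process of intensity $\lambda$ on the circle.

\begin{Le}\label{det}
For every strictly positive $\lambda$,
\begin{align}
(\det F_\lambda)^{1/2}\,\df\lambda&=2^me^{-S/2}\,\df X,\label{jeff}\\
\det F_\lambda/\det U_\lambda&=x_0^{2d}e^{-3S}.\label{ratio}
\end{align}
\end{Le}

\begin{proof}
Write a tangent vector at $X$ as $Y=aX+zp$, with $a=Y(0)/x_0$ real and $\deg p<n$. The passage from $Y$ to $(Y(0),p)$ has determinant one. Put $X^*=z^n\bar X$ and $p^*=z^{n-1}\bar p$ on the circle. The variation $u=2\re(\bar XY)$ of $\lambda$ satisfies
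\[
z^nu=p\,zX^*+qX,\qquad q=p^*+2aX^*.
\]
To compute the Jacobian we complexify, treating $p$ and $p^*$ as independent. Since $X^*=x_0\prod(z-\bar w_j)$, the map $(Y(0),p^*)\mapsto q$ has determinant of modulus $2$. The map $(p,q)\mapsto z^nu$ is the Sylvester map of $zX^*$ and $X$. Its determinant has modulus $x_0^nX(0)\prod_jX(\bar w_j)=x_0^de^{-S}$. Hence $\df\lambda=2x_0^de^{-S}\df X$.

In our coordinates $\det F_\lambda$ is $4^n$ times the Toeplitz determinant of size $d$ with symbol $1/\lambda$. Thus $\det F_\lambda=4^nx_0^{-2d}e^S$, and (\ref{jeff}) follows.

Finally, $u/\lambda=2a+2\re(zp/X)$, where $zp/X$ is analytic in the disc and vanishes at the origin. Therefore $U_\lambda(u)=4a^2+2\av{|p|^2/\lambda}$. As a form in $Y$, this has determinant $4x_0^{-2}\,4^n(x_0^{-2n}e^S)^2$. By (\ref{jeff}), $F_\lambda$ has determinant $4^me^{-S}$ as a form in $Y$. The quotient is (\ref{ratio}).
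\end{proof}

\begin{Th}\label{bounds}
There is $c>0$ such that, for all large $m$ and $0\le\eta\le m^{-8}$,
\begin{equation}\label{rb}
c\prod_{k=1}^n\frac{k}{m+3k/2}\le r_m(\eta)\le\Big[2^n\binom{2n}{n}\Big]^{-1/2}.
\end{equation}
\end{Th}

\begin{proof}
A beta integral gives $\int_{\mathbb C^n}\|\Phi\|^{-2d}\df\Phi=\pi^nn!/(2n)!$. By (\ref{szego}) and (\ref{jac}), $\int_\cS e^{-S}\df\Phi=\pi^n/(2^nn!)$. The upper bound follows from the Cauchy--Schwarz inequality.

For the lower bound we use independent reflection coefficients with laws of the type found in \cite{KN}. Let $\alpha_k$ have density $(b_k/\pi)(1-|\alpha_k|^2)^{b_k-1}$, where $b_k=m+3(k+1)/2$. Put $V=\|\Phi\|^2\prod_k(1-|\alpha_k|^2)$. Since $\|\Phi\|\ge1$, (\ref{szego}) and (\ref{jac}) give
\[
r_m(\eta)\ge\frac{n!}{\prod_kb_k}\,\Ex\big[V^{-m}1_{\cS(\eta)}\big].
\]
Averaging (\ref{rec}) over the phase of $\alpha_k$ multiplies $|\Phi_k|^2$ by $1+|\alpha_k|^2$. Hence $\Ex V=\prod_k\Ex(1-|\alpha_k|^4)\le1$. By Jensen's inequality, the displayed expectation is at least $\Pr[\cS(\eta)]^{m+1}$.

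The same averaging gives $\Ex\|\Phi\|^2\le e$, and (\ref{harm}) gives $\Ex\av{|\Phi|^{-2}}=\prod b_k/(b_k-1)\le e$. With probability at least $1-2e/m$, both $\|\Phi\|^2$ and $\av{|\Phi|^{-2}}$ are therefore at most $m$. In this case $|\Phi'|\le m^2$ on the circle. If $\mu=\min|\Phi|$, then $|\Phi|\le2\mu$ on an arc of length $2\mu/m^2$, so that $m\ge\av{|\Phi|^{-2}}\ge1/(4\pi\mu m^2)$. It follows that $\mu^2/\|\Phi\|^2\ge m^{-8}$ for large $m$. Thus $\Pr[\cS(\eta)]\ge1-2e/m$, which completes the proof.
\end{proof}

By Stirling's formula, the logarithms of the two sides of (\ref{rb}) are $-\frac53m\log\frac52+o(m)$ and $-\frac32m\log2+o(m)$.

The converse will require extra weight on zeros very close to the circle. We now show that this weight hardly changes the volume. Put
\begin{equation}
W(\Phi)=\prod_{j=1}^n\Big(1+\frac{m^{-17}}{1-|w_j|}\Big).
\end{equation}

\begin{Le}\label{shallow}
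There is a constant $c'$ such that, for all large $m$ and all $\eta\ge0$,
\[
\int_{\cS(\eta)}A\,W^{5/4}\df\Phi\le c'\,r_m(\eta/2).
\]
\end{Le}

\begin{proof}
In terms of the zeros,
\begin{align*}
A\,\df\Phi&=\pi^{-n}\|\Phi\|^{-d}\,\Psi(w)\prod_j(1-|w_j|^2)^{1/2}\df^2w_j,\\
\Psi(w)&=\prod_{i<j}|w_i-w_j|^2\,|1-w_i\bar w_j|.
\end{align*}
Let $\gamma=1-m^{-4}$. For $|a|\le1$ we have $|1-\gamma^2a|\ge\gamma|1-a|$, so $\Psi(w)\le2\Psi(\gamma w)$. The function $\Psi$ is subharmonic in each variable. Hence $\Psi(\gamma w)$ is at most the average of $\Psi(w')$ over the polydisc $|w_j'-\gamma w_j|<m^{-7}$.

Let $\widetilde\Phi$ be the polynomial associated with such a $w'$. On the circle $|\widetilde\Phi(z)/\Phi(\gamma z)|=1+O(m^{-2})$. Replacing $\Phi(z)$ by $\Phi(\gamma z)$ does not increase the norm and, by the minimum principle, does not decrease the minimum modulus. Thus $\|\Phi\|^{-d}\le2\|\widetilde\Phi\|^{-d}$, and $\Phi\in\cS(\eta)$ implies $\widetilde\Phi\in\cS(\eta/2)$.

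We exchange the integrations over $w$ and $w'$. It then suffices to prove, for one variable, that
\begin{multline}\label{onevar}
\frac{m^{14}}{\pi}\int(1-|w|^2)^{1/2}\Big(1+\frac{m^{-17}}{1-|w|}\Big)^{5/4}\df^2w\\
\le\big(1+O(1/m)\big)(1-|w'|^2)^{1/2},
\end{multline}
where the integral is over $|w|<1$, $|\gamma w-w'|<m^{-7}$. If this region is not empty, then $1-|w'|^2\ge m^{-4}/2$. On the region, $1-|w|^2\le(1+O(m^{-3}))(1-|w'|^2)$, so (\ref{onevar}) holds without the factor of power $5/4$. That factor adds $O(m^{-17}(1-|w|)^{-3/4})$ to the integrand, and hence $O(m^{-3})$ to the left side. The right side absorbs this term.
\end{proof}

\section{Encoding information on a periodic intensity}\label{sec:block}

In the periodic channel the input is a nonnegative trigonometric polynomial $\lambda$ of degree at most $n$. The output $N$ is a Poisson process of intensity $\lambda$ with respect to normalized arc length. Let $K_m(\rho)$ be the supremum of $I(\lambda;N)$ subject to $\Ex\av\lambda\le m\rho$. In this section and the next, $\rho$ is large and
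\begin{equation}\label{regime}
L=\log\rho,\qquad(L/100)^8\le m\le(3L)^8 .
\end{equation}
All implied constants are absolute.

\begin{Le}\label{delete}
Let $N\subset N'$ be finite random point sets, with $\Ex|N'\setminus N|\le2$ and $\Ex|N'|\le\rho^2$. Then $I(Z;N)\le I(Z;N')+O(L)$ for every random element $Z$.
\end{Le}

\begin{proof}
The difference is at most the entropy of $N$ given $N'$. The number $b=|N'\setminus N|$ has entropy $O(1)$. Given $b$ and $N'$, the remaining entropy is at most $b\log(e|N'|/b)$. This function of $(b,|N'|)$ is concave, so its mean is $O(L)$.
\end{proof}

\begin{Th}\label{direct}
Assume (\ref{regime}) and $\rho^{-1/4}\le\eta\le m^{-8}$. There is a rotation invariant input with $\av\lambda\le m\rho$ and $\eta m\rho/2\le\lambda\le m^2\rho$ for which
\begin{equation}\label{ach}
I(\lambda;N)\ge mL+\log r_m(\eta)-O(L).
\end{equation}
\end{Th}

\begin{proof}
Give $X=x_0\Phi$ a density proportional to $e^{-S/2}$ on the set where $\Phi\in\cS(\eta)$ and $m\rho/2\le\|X\|^2\le m\rho$. Then $\lambda=|X|^2$ obeys the stated bounds. By (\ref{jeff}) and integration over $x_0$, its differential entropy satisfies
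\begin{multline}\label{ent}
h(\lambda)+\tfrac12\Ex\log\det F_\lambda\\
=\log\Big[2^m(m\rho)^{d/2}\frac{\pi^n}{n!}r_m(\eta)\Big]+O(\log m).
\end{multline}

We bound $h(\lambda|N)$ with the usual one-step estimator. Assign each photon independently to $N_1$ with probability $1/m$, and otherwise to $N_2$. The Fourier coefficients of $mN_1$ estimate those of $\lambda$ without bias and with variance at most $m^2\rho$. Let $\tilde\lambda$ be the pointwise maximum of $\eta m\rho/2$ and the resulting trigonometric polynomial. Put $\epsilon=2\|\tilde\lambda-\lambda\|_\infty/(\eta m\rho)$. Both $\lambda/\tilde\lambda$ and $\tilde\lambda/\lambda$ are at most $1+\epsilon$, and $\Ex\epsilon\le2d\rho^{-1/4}$.

Define the trigonometric polynomial $\hat\lambda$ by
\[
\av{\hat\lambda u/\tilde\lambda}=\frac mn\int\frac u{\tilde\lambda}\,\df N_2\qquad\text{for all }u.
\]
Given $\lambda$ and $N_1$, its mean is $\lambda$, and the mean of $F_{\tilde\lambda}(\hat\lambda-\lambda)$ is at most $(m/n)(1+\epsilon)d$. Also $F_{\tilde\lambda}\ge F_\lambda/(1+\epsilon)$. Comparing the posterior with the Gaussian density of mean $\hat\lambda$ and precision $F_{\tilde\lambda}$, we find
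\[
h(\lambda|N)\le\tfrac d2\log(2\pi e)-\tfrac12\Ex\log\det F_\lambda+O(1).
\]
Together with (\ref{ent}) and Stirling's formula, this gives (\ref{ach}).
\end{proof}

The converse has to cover every input, including those that vanish at some instants or are nearly dark on whole intervals.

\begin{Th}\label{converse}
Under (\ref{regime}),
\begin{equation}\label{conv}
K_m(\rho)\le mL+\log r_m(\rho^{-2})+O\Big(\frac{m\log^2m}{L}\Big).
\end{equation}
\end{Th}

\begin{proof}
Replacing $\lambda$ by $\lambda+1+\rho^{-3/2}\av\lambda$ adds at most two photons on average. By Lemma \ref{delete} we may therefore assume, at a cost $O(L)$, that
\begin{equation}\label{floor}
\lambda\ge\max\big(1,\tfrac12\rho^{-3/2}\av\lambda\big),\qquad\Ex\av\lambda\le m\rho+2 .
\end{equation}

\emph{Step 1: a reference output law.} Call a quadratic form $H$ admissible for $\lambda$ if
\[
H\ge F_\lambda\quad\text{and}\quad H(u)\ge d^8\|u/\lambda\|_\infty^2\ \text{ for all }u.
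\]
Let $G(\lambda)$ be the infimum of $\log\det H$ over such forms. Suppose $|\lambda'/\lambda-1|\le\epsilon<1$ and $H$ is admissible for $\lambda'$. Then $(1+\epsilon)^2H$ is admissible for $\lambda$, so
\begin{equation}\label{stable}
G(\lambda')\ge G(\lambda)-2d\epsilon .
\end{equation}
In particular $G$ is continuous. Let $\Omega$ be the set where $\lambda\ge\max(\frac12,\frac14\rho^{-3/2}\av\lambda)$, and define on it the probability density
\[
p(\lambda)=\mathcal Z^{-1}\exp\big(\tfrac12G(\lambda)-\av\lambda/\rho\big).
\]
Step 4 shows that the normalization $\mathcal Z$ is finite. Let $P_\lambda$ be the law of $N$ given $\lambda$, and let $Q=\int P_\lambda\,p(\lambda)\df\lambda$. We use the standard bound $I(\lambda;N)\le\Ex D(P_\lambda\|Q)$.

\emph{Step 2: the divergence.} Fix $\lambda$ obeying the first inequality in (\ref{floor}), and an admissible $H$ with $\log\det H\le G(\lambda)+1$. Let $u_1,\dots,u_d$ be an $H$-orthonormal basis, and put $g=(u_1,\dots,u_d)^\top/\lambda$. Admissibility means that $|g|\le d^{-4}$ and that the matrix $F=\av{\lambda gg^\top}$ is at most the identity. Put
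\[
s=\int g\,\df N-\av{\lambda g},\qquad\hat F=\int gg^\top\df N .
\]
The Poisson moment formulas give, with Hilbert--Schmidt norms for matrices,
\begin{align*}
\Ex\|\hat F-F\|^2&=\av{\lambda|g|^4}\le d^{-7},\qquad\Ex|s|^2=\tr F,\\
\Ex|s|^4&=(\tr F)^2+2\|F\|^2+\av{\lambda|g|^4}\le4d^2 .
\end{align*}
Let $s'=s$ if $|s|\le d$, and $s'=0$ otherwise. Let $\xi$ be independent of $N$ and uniform on the ball of radius $\sqrt{d+2}$. It has identity covariance and entropy $\frac d2\log(2\pi e)-O(\log d)$. Put $x=s'+\xi$ and $\lambda'=\lambda(1+g\cdot x)$. Then $|x|\le2d$ and $|\lambda'/\lambda-1|\le2d^{-3}$, so $\lambda'\in\Omega$.

Since $\log(1+v)\ge v-v^2/2-|v|^3$ for $|v|\le1/2$,
\[
\log\frac{\df P_{\lambda'}}{\df P_\lambda}(N)\ge s\cdot x-\big(\tfrac12+2d^{-3}\big)x^\top\hat Fx .
\]
Replacing $\hat F$ by $F$ and dropping $2d^{-3}$ changes the mean of the right side by $O(1)$. This mean is therefore at least
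\[
\tfrac12\Ex|s'|^2-\tfrac12\tr F-O(1)\ge-\frac{\Ex|s|^4}{2d^2}-O(1)\ge-O(1).
\]
For each $N$, Jensen's inequality gives
\[
\log\frac{\df Q}{\df P_\lambda}(N)\ge\Ex_\xi\log\Big[p(\lambda')\frac{\df P_{\lambda'}}{\df P_\lambda}(N)\Big]+h(\xi)-\tfrac12\log\det H .
\]
By (\ref{stable}), $\log p(\lambda')\ge\log p(\lambda)-O(1)-2d^{-3}\av\lambda/\rho$. Averaging over $N$ and then over the input, we obtain
\begin{equation}\label{dual}
I(\lambda;N)\le\log\mathcal Z+m-\tfrac d2\log(2\pi e)+O(\log m).
\end{equation}

\emph{Step 3: comparison of $G$ with the Fisher determinant.} Let $\lambda=|X|^2\in\Omega$. The Takenaka--Malmquist functions
\[
e_j(z)=\frac{z\sqrt{1-|w_j|^2}}{1-w_jz}\prod_{i<j}\frac{z-\bar w_i}{1-w_iz},\qquad1\le j\le n,
\]
are an orthonormal basis of $\{zq/X:\deg q<n\}$, and $|e_j|^2\le2/(1-|w_j|)$ on the circle. By the proof of Lemma \ref{det} we can write $u/\lambda=a_0+\sqrt2\re\sum_ja_je_j$ with $a_0$ real, and then $U_\lambda(u)=\sum_{j\ge0}|a_j|^2$. The Cauchy--Schwarz inequality gives
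\[
\|u/\lambda\|_\infty^2\le m\Big(a_0^2+4\sum_{j\ge1}\frac{|a_j|^2}{1-|w_j|}\Big).
\]
With $\tau=4m^{18}d^8$, the form
\[
H=F_\lambda+\tau U_\lambda+\tau\sum_{j\ge1}\frac{m^{-17}|a_j|^2}{1-|w_j|}
\]
is therefore admissible. Since $F_\lambda+\tau U_\lambda\ge\tau U_\lambda$, we have $\det H\le W^2\det(F_\lambda+\tau U_\lambda)$.

Let $t_1,\dots,t_d$ be the eigenvalues of $F_\lambda$ relative to $U_\lambda$. They lie between $\min\lambda\ge1/2$ and $\max\lambda\le m\|X\|^2$. By (\ref{ratio}),
\[
\Xi:=\sum_{i=1}^d\log\frac{m(\|X\|^2+\rho)}{t_i}=d\log\frac{m(\|X\|^2+\rho)}{x_0^2}+3S .
\]
Each term of this sum is nonnegative, and each term with $t_i<m\tau$ is at least $L/2$. There are thus at most $2\Xi/L$ such indices, and for each of them $\log(1+\tau/t_i)=O(\log m)$. For all other indices $\log(1+\tau/t_i)\le1/m$. Consequently, with $\theta=c_1(\log m)/L$ for an absolute constant $c_1$,
\begin{equation}\label{Gb}
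e^{G(\lambda)/2}\le e^{1+\theta\Xi}\,W\,(\det F_\lambda)^{1/2}.
\end{equation}

\emph{Step 4: the normalization.} Insert (\ref{Gb}) and (\ref{jeff}) in the integral defining $\mathcal Z$, and substitute $x_0=\sqrt\rho\,v/\|\Phi\|$. Then $\Xi=d\log[m(1+v^{-2})\|\Phi\|^2]+3S$. For small $\theta$,
\[
\int_0^\infty v^{2n}(1+v^{-2})^{\theta d}e^{-v^2}\df v\le2^{\theta d}\,\Gamma(d/2).
\]
Since $\Phi\in\cS(2\rho^{-2})$ on $\Omega$, this yields
\begin{align*}
\mathcal Z&\le e\,2^m\rho^{d/2}\,\Gamma(d/2)\,\frac{\pi^n}{n!}\,(2m)^{\theta d}\,R,\\
R&=\int_{\cS(2\rho^{-2})}A\,W\,\big(\|\Phi\|^{d/3}e^{S/2}\big)^{6\theta}\df\Phi .
\end{align*}
We apply H\"older's inequality for the measure $A\,\df\Phi$, with exponents $1/(1-6\theta)\le5/4$ and $1/(6\theta)$. Lemma \ref{shallow} bounds the first factor. The second is at most one, because $A\|\Phi\|^{d/3}e^{S/2}\le n!/\pi^n$ and (\ref{jac}) holds. Hence $R\le[c'r_m(\rho^{-2})]^{1-6\theta}$. By Theorem \ref{bounds}, $|\log r_m(\rho^{-2})|=O(m)$. Substitution in (\ref{dual}) gives (\ref{conv}).
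\end{proof}

\section{From periodic to band-limited fields}\label{sec:glue}

Blocks of the length (\ref{regime}) are long enough for guard times and guard bands to cost a vanishing rate, even though the rate itself grows like $\log\rho$.

\begin{Le}\label{glue}
Fix $\nu\ge0$. For large $\rho$, under (\ref{regime}) and for $\rho^{-1/4}\le\eta\le m^{-8}$,
\begin{align}
C^+(\rho)&\le K_m(\rho)/m+O(L^{-2}),\label{up}\\
C^-(\rho)&\ge L+\tfrac1m\log r_m(\eta)-O(L^{-2}).\label{down}
\end{align}
\end{Le}

\begin{proof}
Put $\delta=m^{-1/2}$, $k=\lceil L\rceil$, $\sigma=k/\delta$ and $\epsilon=4\rho^{-2}$. Let $\psi$ be the probability density proportional to $[\sin(\pi t/\sigma)/(\pi t/\sigma)]^{2k}$. Its spectrum lies in $[-\delta,\delta]$. Comparison with the interval $|t|\le\sigma/4$ shows that its mass outside $[-\sigma,\sigma]$ is at most $4(0.9\pi)^{-2k}\le\epsilon$. For an interval $J$, let $J^\sigma$ be its $\sigma$-neighborhood, and put
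\[
\chi_J=(1-\epsilon)^{-1}\,1_{J^\sigma}*\psi .
\]
This window is nonnegative, has spectrum in $[-\delta,\delta]$, and is at least one on $J$.

\emph{Upper bound.} Dark counts only degrade the channel, so let $\nu=0$. Put $P=m/(1+\delta)$ and $\ell=P-2\sigma$. Tile the line with intervals $J$ of length $\ell$, and let $M$ be the number of them needed to cover $[0,T]$. Define
\[
\mu_J(t)=\sum_{j\in\mathbb Z}\big(\chi_J|E|^2\big)(t+jP).
\]
The Fourier transform of $\chi_J|E|^2$ vanishes outside the open interval $(-1-\delta,1+\delta)$. Thus $\mu_J$ is a nonnegative trigonometric polynomial of period $P$ and degree at most $n$. On $J$ we have $\mu_J\ge|E|^2$.

The translates $J+jP$, $j\ne0$, are at distance at least $2\sigma$ from $J$, and the sets $J^\sigma$ cover each point at most twice. Therefore
\[
\sum_J\int_J\big(\mu_J-|E|^2\big)\df t\le4\epsilon\int_{\mathbb R}|E|^2\df t .
\]
The integral of $\mu_J$ over a period is $\int\chi_J|E|^2\df t$. By averaging, we can choose the offset of the tiling so that the expected sum of these integrals is at most $\rho TP/[\ell(1-\epsilon)]\le Mm\rho$.

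Now let $J$ be uniformly distributed on the $M$ intervals, independently of $E$. Let $N_J$ consist of the photons in $J$, shifted to $[0,\ell]$. Disjoint intervals are independent given $E$, so $I(E;N)\le M\,I(E,J;N_J)$. Adding at most $4\epsilon\rho\ell\le1$ photons on average turns $N_J$ into a part of the output of the periodic channel driven by $\mu_J$. By Lemma \ref{delete}, $I(E,J;N_J)\le K_m(\rho)+O(L)$. Finally, $M/T\to1/\ell$, $\ell/m=1-O(L^{-3})$, and $K_m(\rho)=O(mL)$ by Theorem \ref{converse}. This proves (\ref{up}).

\emph{Lower bound.} Put $P=n/(1-\delta)$ and $M=\lfloor T/(P+2\sigma)\rfloor$. Take $M$ intervals $J$ of length $P$ whose neighborhoods $J^\sigma$ lie side by side in $[0,T]$. For each $J$ draw an independent input from Theorem \ref{direct}, and rescale it to a photon rate $\lambda_J(t)$ of period $P$ with the same mean count per period. For large $\rho$ we have $\lambda_J>\nu$. The function
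\[
\Lambda=\sum_J\chi_J\,(\lambda_J-\nu)
\]
is nonnegative and integrable, with spectrum in $[-1,1]$. By Akhiezer's theorem \cite{Boas}, every such function equals $|E|^2$ for some $E\in L^2$ with spectrum in $[0,1]$. We transmit this field.

Rotation invariance gives $\Ex\lambda_J(t)\le m\rho/P\le(1-\epsilon)\rho$, so $\Ex\int\Lambda\,\df t\le\rho T$. Since $\sum_J\chi_J\le(1-\epsilon)^{-1}$, the received rate on $J$ is at least $\lambda_J$, and the excess contributes at most $2\epsilon m^2\rho\le1$ photons on average. By the independence of the inputs, Lemma \ref{delete} and Theorem \ref{direct},
\[
I(E;N)\ge M\big[mL+\log r_m(\eta)-O(L)\big].
\]
As $(P+2\sigma)/m=1+O(L^{-3})$, (\ref{down}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\Delta^\pm(L)=C^\pm(e^L)-L$ and $\beta_m=m^{-1}\log r_m(\eta_m)$. Given a large $L$, take $m=\lceil(2L)^8\rceil$, so that $\eta_m\le e^{-2L}$. By Theorem \ref{converse} and (\ref{up}),
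\begin{equation}\label{s1}
\Delta^+(L)\le\beta_m+O(\log^2L/L).
\end{equation}
If $10L\le L'\le100L$, the same $m$ satisfies (\ref{regime}) with $L'$ in place of $L$, and $\eta_m\ge e^{-L'/4}$. By (\ref{down}),
\begin{equation}\label{s2}
\beta_m\le\Delta^-(L')+O(L^{-2}).
\end{equation}
Every $L'\ge10L$ is reached from $L$ by steps with ratios in $[10,100]$. We combine (\ref{s1}), (\ref{s2}) and $\Delta^-\le\Delta^+$ along these steps. The errors decrease geometrically, and so
\[
\Delta^+(L)\le\Delta^-(L')+O(\log^2L/L)\qquad\text{for all }L'\ge10L .
\]
Thus $\limsup\Delta^+\le\liminf\Delta^-$, and the two functions have a common limit. For each large $m$, take $L=m^{1/8}/2$ in (\ref{s1}) and (\ref{s2}). This shows that $\beta_m$ has the same limit. By Theorem \ref{bounds} the limit is finite, and its negative $\kappa$ satisfies (\ref{window}).
\end{proof}

\section{Time-frequency duality}

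Time and frequency may be exchanged in the model of Section \ref{sec:main}. The input is then a pulse confined to a time window of unit length. The receiver is an ideal spectrometer that records the frequency of each photon in a band of width $T$. Theorem \ref{main} applies without change as $T\to\infty$, with the same constant $\kappa$.

\section{Conclusions}

Under an average power constraint and at high photon number, one ideal photodiode achieves the spectral efficiency of heterodyne detection minus a constant. The constant is given by (\ref{kappa}) and lies between $1.5$ and $2.21$ bit/s/Hz, which corresponds to a power penalty between $4.5$ and $6.7$ dB. The estimate of about two bits, proposed in \cite{Mecozzi} for additive noise, is thus correct to within half a bit for the shot-noise-limited channel. We have not obtained a closed form for $\kappa$, and our bounds do not decide whether it is above or below two bits.

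\begin{thebibliography}{99}
\bibitem{Gordon} J. P. Gordon, ``Quantum effects in communications systems,'' \emph{Proc. IRE}, vol. 50, pp. 1898--1908, 1962.
\bibitem{LM} A. Lapidoth and S. M. Moser, ``On the capacity of the discrete-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 303--322, 2009.
\bibitem{Wyner} A. D. Wyner, ``Capacity and error exponent for the direct detection photon channel, Parts I and II,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, pp. 1449--1471, 1988.
\bibitem{SL} S. Shamai and A. Lapidoth, ``Bounds on the capacity of a spectrally constrained Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, pp. 19--29, 1993.
\bibitem{Mecozzi} A. Mecozzi, ``A necessary and sufficient condition for minimum phase and implications for phase retrieval,'' arXiv:1606.04861, 2016.
\bibitem{KK} A. Mecozzi, C. Antonelli, and M. Shtaif, ``Kramers--Kronig coherent receiver,'' \emph{Optica}, vol. 3, pp. 1220--1227, 2016.
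\bibitem{MS} A. Mecozzi and M. Shtaif, ``Information capacity of direct detection optical transmission systems,'' arXiv:1711.01888, 2017.
\bibitem{TK} A. Tasbihi and F. R. Kschischang, ``On the capacity of waveform channels under square-law detection of time-limited signals,'' arXiv:2001.08138, 2020.
\bibitem{ZZ} J. Zhou and W. Zhang, ``On the capacity of bandlimited optical intensity channels with Gaussian noise,'' arXiv:1702.03510, 2017.
\bibitem{CB} B. S. Clarke and A. R. Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol. 41, pp. 37--60, 1994.
\bibitem{Simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. Providence, RI: Amer. Math. Soc., 2005, chs. 1 and 6.
\bibitem{Fam} A. T. Fam, ``The volume of the coefficient space stability domain of monic polynomials,'' in \emph{Proc. IEEE Int. Symp. Circuits Syst.}, 1989, pp. 1780--1783.
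\bibitem{KN} R. Killip and I. Nenciu, ``Matrix models for circular ensembles,'' \emph{Int. Math. Res. Not.}, no. 50, pp. 2665--2701, 2004.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. New York: Academic Press, 1954, sec. 7.5.
\end{thebibliography}

\end{document}
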